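\documentclass[11pt,a4paper]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\poly}{\mathsf{poly}}
\DeclareMathOperator{\opt}{\mathsf{opt}}
\DeclareMathOperator{\flow}{\mathsf{flow}}
\DeclareMathOperator{\est}{\mathsf{est}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}

\title{Streaming constrained $k$-median and $k$-means clustering with arbitrarily many colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

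\begin{document}
\maketitle

\begin{abstract}
Many clustering constraints can be expressed by coloring the points, and color coresets then give streaming algorithms whose space is linear in the number $\ell$ of colors. For several standard constraints, however, $\ell$ is proportional to the length of the stream. We ask when space polylogarithmic in $\ell$ suffices.

For exactly fair Euclidean $k$-median and $k$-means, we find a $(1+\varepsilon)$-approximate solution in one pass and polylogarithmic space. The two objectives differ when we ask for the cost. For $k$-median it can be estimated within $1+\varepsilon$. For $k$-means it can be estimated within $(1+\varepsilon)k$, and every factor below $k$ needs $\Omega(\ell)$ bits. If the fairness constraint is relaxed by a fixed slack, every finite factor needs $\Omega(\ell)$ bits.

We also classify the constraints that restrict how each color class is split among unlabeled clusters, assuming that the permitted class sizes form an arithmetic progression. Two explicit families admit constant-factor estimates in polylogarithmic space. For all others, even deciding whether the optimum is zero needs $\Omega(\ell)$ bits.
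\end{abstract}

\section{Introduction}

Let $P$ be a multiset of $n$ points from $[\Delta]^d$. A $k$-clustering problem asks for a partition $C_1,\dots,C_k$ of $P$ and centers $C=(c_1,\dots,c_k)$ in $\R^d$ that minimize
\[
 \sum_{i=1}^k\sum_{x\in C_i}\|x-c_i\|^m .
\]
We treat $k$-median ($m=1$) and $k$-means ($m=2$). Clusters may be empty and centers may coincide. Every point has a color in $[\ell]$. We write $P_j$ for the class of color $j$ and $n_j$ for its size. A \emph{color constraint} is a set of $k\times\ell$ matrices, and a clustering is allowed if the matrix with entries $|C_i\cap P_j|$ belongs to this set. The least cost of an allowed clustering is $\opt$. An \emph{$\alpha$-estimate} is a number between $\opt$ and $\alpha\opt$.

The colored points arrive in an insertion-only stream, in arbitrary order. The algorithm knows $\ell$, $\Delta$ and a polynomial upper bound on $n$, but it is not told the class sizes. By \emph{small space} we mean $\poly(k,d,1/\varepsilon,\log(n\ell\Delta))$ bits, where $\varepsilon\in(0,1]$ is the accuracy.

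Schmidt and Wargalla~\cite{SW21}, building on~\cite{SSS19}, express must-link, cannot-link, chromatic and diversity constraints as color constraints and obtain streaming coresets for all of them. Such a coreset has to contain every color that occurs. This matters for their examples: a chromatic instance has at least $n/k$ colors, and a must-link instance has one color for each linked component. The coreset is then about as large as the input. But a color coreset serves all color constraints at once, whereas an application has only one. So we ask:
\begin{quote}
\emph{Which color constraints can be handled in one pass and small space, however many colors there are?}
\end{quote}
We begin with the constraint for which color coresets were introduced.

\begin{example}
A clustering is \emph{exactly fair} if every color has the same share in each nonempty cluster as in $P$. Equivalently, $|C_i\cap P_j|=p_in_j$ for a probability vector $p$. A \emph{solution} is a pair $(C,p)$. Once it is fixed, each class is assigned by solving its own transportation problem. In the \emph{integral} version all $p_in_j$ must be integers. In the \emph{fractional} version points may be split and $p$ is arbitrary.
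\end{example}

\begin{theorem}\label{thm:fair}
For either version of exactly fair $k$-median or $k$-means, there is a one-pass small-space algorithm that outputs, with probability at least $0.9$,
\begin{enumerate}
\item a solution of cost at most $(1+\varepsilon)\opt$, and
\item a $(1+\varepsilon)k^{m-1}$-estimate.
\end{enumerate}
\end{theorem}

For $k$-median both outputs are accurate. For $k$-means the algorithm finds a nearly optimal solution but knows its cost only up to a factor of $k$. This factor is best possible. Here and below, lower bounds apply to randomized algorithms with success probability $2/3$. They hold for $n=O(\ell)$ points at a constant number of locations on the line.

\begin{theorem}\label{thm:threshold}
Fix $k\ge2$ and $\alpha<k$. For either version of exactly fair $k$-means, computing an $\alpha$-estimate in one pass needs $\Omega(\ell)$ bits.
\end{theorem}

One might expect the task to become easier when fairness is required only approximately. The opposite is true (proof in Appendix~\ref{app:slack}).

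\begin{proposition}\label{prop:slack}
Fix $k\geq 2$ and $\delta\in(0,1)$, and require that color $j$ makes up a fraction in $(1\pm\delta)n_j/n$ of every nonempty cluster. Deciding in one pass whether $\opt=0$ needs $\Omega(\ell)$ bits. The same holds for $l$-diversity, which limits every color to a fraction $1/l$ of each cluster, for any fixed integer $l\ge2$.
\end{proposition}

Must-link and chromatic constraints restrict each column of the matrix separately. We classify constraints of this kind. We write $|r|$ for the sum of the entries of a vector $r$, call this its size, and let $0\in\N$.

\begin{definition}\label{def:pattern}
Let $k\ge2$. A \emph{pattern constraint} is a set $R\subseteq\N^k$ that is closed under permuting coordinates and whose set of sizes $\Sigma$ is a finite or infinite progression $\{0,s,2s,\dots\}$ with at least two terms. A matrix is allowed if all its columns lie in $R$. Inputs are promised to be feasible, that is, $n_j\in\Sigma$ for all $j$.

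We call $R$ \emph{balanced} if each of its vectors has $k$ equal entries. We call $R$ \emph{modular} if there are integers $q\ge1$ and $a$ such that, for every $is\in\Sigma$ and $a_i=ia\bmod q$,
\begin{enumerate}
\item a vector in $\N^k$ of size $is$ lies in $R$ if and only if all its entries are congruent to $a_i$ modulo $q$, and
\item $(k-1)a_i<q$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:dichotomy}
Fix a pattern constraint $R$.
\begin{enumerate}
\item If $R$ is balanced or modular, one pass and small space suffice to compute an $O(1)$-estimate and $O(1)$-approximate centers with probability $0.9$. The factor depends only on $R$. For balanced $R$ it is $(1+\varepsilon)k^{m-1}$.
\item Otherwise, deciding whether $\opt=0$ needs $\Omega(\ell)$ bits, for any constant number of passes.
\end{enumerate}
\end{theorem}

\begin{example}
The must-link constraint with all components of one size $s$ is modular, with $q=s$ and $a=0$. If sizes $s$ and $2s$ are both permitted, it is hard. The chromatic constraint, which allows at most one point of each color per cluster, is hard in general. It is also hard if all classes have one size $s$ with $1<s<k$. For $s=k$ it is balanced.
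\end{example}

All our algorithms use the same summary. It merges the colors at random into a few buckets and keeps one uncolored coreset per bucket. An expensive class is likely to share its bucket only with classes that are much cheaper in total. These cheap classes can still contain many points, and the question is how much they can hide. In exactly fair clustering they act as relays: instead of one point making a long move, up to $k$ points each make a short one. This saves nothing for $k$-median and up to a factor of $k$ for $k$-means. Under the hard pattern constraints, points that cost nothing can hide a violation completely.

Our concern is space. We do not optimize the polynomials, and after the pass we enumerate $(nkd\Delta/\varepsilon)^{O(kd)}$ solutions. The lower bounds apply to every summary that preserves the cost. They do not rule out finding good centers without learning their cost.

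\paragraph*{Closely related work}
Coresets for fair clustering go back to~\cite{SSS19,HJV19}. Bandyapadhyay, Fomin and Simonov~\cite{BFS21} maintain them in a stream with polynomial dependence on $d$. The size per color was reduced in~\cite{BCJ22,HLLW25}, and recently to near-linear in $k$~\cite{PSSW26}. All of these bounds are multiplied by $\ell$. The same is true in the sliding window model~\cite{CJYZZ25}, where slack in the fairness constraint is helpful, in contrast to Proposition~\ref{prop:slack}. Goyal, Jaiswal and Kumar~\cite{GJK19} show that a deterministic streaming algorithm needs linear space to output a chromatic \emph{partition}. We ask only for centers, proportions and costs.

Fractional exact fairness is the $k$-sparse Wasserstein barycenter problem (see e.g.~\cite{CMSD26}). Barycenters have coresets that sample entire input distributions~\cite{ISZ21,BCJ22}. These need each distribution to be available as a unit. If all classes have the same size, one can also select random classes before the stream starts, which helps to find a solution but not to estimate its cost. In our model both the size and the cost of a class become apparent only after its points have passed. We know of no earlier one-pass $(1+\varepsilon)$-approximation in this model with space sublinear in $\ell$.

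Lemma~\ref{lem:merge} is a variant of the precision sampling of Andoni, Krauthgamer and Onak~\cite{AKO11}, which builds on~\cite{IW05,ADIW09}. Our estimate for fair $k$-median follows their approach to sums of norms, with coresets in place of linear sketches. The truncation in Section~\ref{sec:fair} uses a familiar idea from sampling for one center, namely that distant inputs hardly affect which center is best (see e.g.~\cite{CSS21}). Periodicity, which underlies modular constraints, also plays an exceptional role for sums over frequency vectors~\cite{BCWY16}.

\section{Coresets for merged colors}\label{sec:merge}

We view multisets and weighted sets as measures and write $|A|$ for total mass. If $|A|=|B|$, let $\T(A,B)$ be the least cost of transporting $A$ to $B$, where moving one unit from $x$ to $y$ costs $\|x-y\|^m$. Put $\W=\T^{1/m}$. We use the standard facts that $\W$ satisfies the triangle inequality, that $\T(\lambda A,\lambda B)=\lambda\T(A,B)$, and that
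\[
 \T(A+A',B+B')\le\T(A,B)+\T(A',B').
\]
For $z\in\R^k_{\ge0}$ let $z_C$ be the measure with mass $z_i$ at $c_i$. If $z$ is integral, $\T(Q,z_C)$ is the least cost of assigning the multiset $Q$ to $C$ with cluster sizes $z$. We also use
\begin{equation}\label{eq:young}
 (x+y)^m\le(1+\gamma)x^m+\tfrac2\gamma\, y^m\qquad(x,y\ge0,\ 0<\gamma\le1).
\end{equation}
The only algorithm that we import computes \emph{size coresets}, also called assignment-preserving coresets.

\begin{theorem}[{\cite[Theorem~4.5]{BCJ22} with merge-and-reduce; cf.~\cite[Section~12]{BFS21}}]\label{thm:known}
Given a stream $Q$ of at most $n$ points from $[\Delta]^d$, one pass and $\poly(k,d,1/\eta,1/\delta,\log(n\Delta))$ space suffice to compute, with probability $1-\delta$, a weighted set $S$ with $|S|=|Q|$ and
\[
 \T(S,z_C)\in(1\pm\eta)\,\T(Q,z_C)
\]
for all $C\in(\R^d)^k$ and all $z\in\R_{\ge0}^k$ with $|z|=|Q|$.
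\end{theorem}

Finite precision is no obstacle here. A set with at most $k$ distinct locations can be stored exactly. For any other set all costs are at least $1/2$, so weights can be rounded to inverse polynomial precision while keeping their sum.

\begin{definition}
Let $0<\eta\le1/10$. Let $U$ and $H$ be the least powers of two with $U\ge\ell/\eta^2$ and $H\ge8(1+\ln U)^2/\eta^6$. A \emph{repetition} draws pairwise independent uniform values $u_j\in\{1/U,2/U,\dots,1\}$ for $j\in[\ell]$. Independently, it draws pairwise independent uniform values $h_j\in[H]$. The \emph{bucket} $(t,h)$ consists of the colors with $\lfloor\log_{1+\eta}(1/u_j)\rfloor=t$ and $h_j=h$. Its \emph{weight} is $(1+\eta)^t$.

An \emph{$(\eta,\rho)$-summary} consists of $\rho$ independent repetitions. For each bucket it stores a size coreset of accuracy $\eta$ for the union of its color classes.
\end{definition}

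The hash functions have seeds of logarithmic length, so Theorem~\ref{thm:known} maintains the summary in $\poly(k,d,1/\eta,\rho,\log(n\ell\Delta))$ bits. We choose the failure probabilities so that all coresets are correct with probability $0.99$, and account for this event once. Summaries with the same seeds can be merged bucket by bucket.

Let $\Psi$ be a nonnegative function on sets of colors with $\Psi(\emptyset)=0$. Suppose that the summary lets us evaluate $\Psi$ on every bucket within a factor of $1\pm\eta$. For each repetition, take the maximum over its buckets of weight times computed value. Let $\est(\Psi)$ be $\eta$ times the $\lceil\eta\rho\rceil$-th largest of these $\rho$ maxima. For numbers $y_j$ we abbreviate $y(N)=\sum_{j\in N}y_j$.

\begin{lemma}\label{lem:merge}
Let $\Psi$ and numbers $0\le a_j\le b_j\le y_j$ be fixed independently of the seeds, and let $A,B,Y$ be the respective sums. Suppose that
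\begin{equation}\label{eq:isolate}
 a_j-y(N)\le\Psi(N\cup\{j\})\le b_j+y(N)\qquad\text{whenever } j\notin N .
\end{equation}
Then $A-7\eta Y\le\est(\Psi)\le B+7\eta Y$, except with probability $2e^{-2\eta^4\rho}$ over the seeds.
\end{lemma}

\begin{proof}
If $Y=0$ then $\Psi=0$, so let $Y>0$. We first use exact values of $\Psi$. Consider one repetition, let $Z$ be its maximum, and put $z_j=y_j/u_j$.

We have $\mathbb E[1/u_j]\le1+\ln U$. By Markov's inequality, $\sum_jz_j\le2(1+\ln U)Y/\eta^2$ except with probability $\eta^2/2$. Given such values $u_j$, the sum of $z_jz_{j'}$ over ordered pairs $j\ne j'$ with $h_j=h_{j'}$ has expectation at most $(\sum_jz_j)^2/H\le\eta^2Y^2/2$. So with probability at least $1-\eta^2$ overall, this sum is at most $Y^2$.

Assume this event. In a nonempty bucket, call one color $j$ with largest $z_j$ the leader, and let $N$ be the other colors. Since $z_{j'}^2\le z_{j'}z_j$ for $j'\in N$, the pair sum is at least $z(N)^2$. Hence $z(N)\le Y$. The weight $\omega$ of the bucket lies between $1/((1+\eta)u_{j'})$ and $1/u_{j'}$ for each of its colors $j'$, so $\omega\, y(N)\le Y$. Applying~\eqref{eq:isolate} to the leaders gives
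\begin{equation}\label{eq:max}
 \frac1{1+\eta}\max_j\frac{a_j}{u_j}-Y\ \le\ Z\ \le\ \max_j\frac{b_j}{u_j}+Y .
\end{equation}
The left inequality covers non-leaders too, because they satisfy $a_j/u_j\le z_j\le Y$.

By a union bound, $\max_jb_j/u_j$ exceeds $(B+3\eta Y)/\eta$ with probability at most $\eta/(1+3\eta)\le\eta-2\eta^2$. Together with~\eqref{eq:max},
\[
 \Pr[\eta Z>B+4\eta Y]\le\eta-\eta^2 .
\]
For the other direction suppose $A>0$ and put $\lambda=\eta+4\eta^2$. The events $u_j\le\lambda a_j/A$ are pairwise independent, and their probabilities sum to a value in $[\lambda-\eta^2,\lambda]$. By Bonferroni's inequality, one of them occurs with probability at least $\lambda-\eta^2-\lambda^2/2\ge\eta+2\eta^2$. In that case $\max_ja_j/u_j\ge A/\lambda$. Since $1/((1+\eta)(1+4\eta))\ge1-5\eta$, we get
\[
 \Pr[\eta Z\ge A-6\eta Y]\ge\eta+\eta^2 ,
\]
which also holds if $A=0$. By Hoeffding's inequality, the estimate lies in $[A-6\eta Y,B+4\eta Y]$ except with the stated probability. Finally, changing all bucket values by factors in $1\pm\eta$ changes the estimate by such a factor.
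\end{proof}

The following condition limits how much cheap classes can hide.

\begin{definition}
Let $\Phi\ge0$ be a function on sets of colors, and put $x_j=\Phi(\{j\})$. For $\kappa\ge1$, we call $\Phi$ \emph{$\kappa$-stable} if $\Phi(N)\le x(N)$ for all $N$, and
\[
 (x_j/\kappa)^{1/m}\le\Phi(N\cup\{j\})^{1/m}+\Phi(N)^{1/m}\qquad\text{whenever }j\notin N .
\]
\end{definition}

\begin{corollary}\label{cor:stable}
Let $\Phi$ be $\kappa$-stable, $X=\sum_jx_j$ and $\eta\le\varepsilon^2/(350\kappa)$. With the probability of Lemma~\ref{lem:merge}, the number $V=\kappa\est(\Phi)/(1-2\varepsilon/5)$ satisfies $X\le V\le(1+\varepsilon)\kappa X$.
\end{corollary}

\begin{proof}
Let $\gamma=\varepsilon/5$. By~\eqref{eq:young}, condition~\eqref{eq:isolate} holds with $a_j=x_j/((1+\gamma)\kappa)$, $b_j=x_j$ and $y_j=2x_j/\gamma$. Then $7\eta Y\le\gamma X/\kappa$, so $(1-2\gamma)X/\kappa\le\est(\Phi)\le(1+\gamma)X$. It remains to note that $(1+\gamma)/(1-2\gamma)\le1+\varepsilon$.
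\end{proof}

To prove stability we describe relays by a flow network. Fix $C$, a multiset $Q$, and $z\in\R^k$ with $|z|=|Q|$. The entries of $z$ may be negative. Every point $x$ of $Q$ is a source of one unit, and node $i\in[k]$ must have net inflow $z_i$. There are uncapacitated arcs $x\to i$ of cost $\|x-c_i\|^m$ and $i\to i'$ of cost $\|c_i-c_{i'}\|^m$. Let $\flow(Q,z)$ be the least cost of a feasible flow.

\begin{lemma}\label{lem:relay}
\begin{enumerate}
\item If $z\ge0$, then $\T(Q,z_C)\le k^{m-1}\flow(Q,z)$.
\item If $z',z''\ge0$ have sizes $|Q'|$ and $|Q+Q'|$, then
\[
 \flow(Q,z''-z')^{1/m}\le\W(Q+Q',z''_C)+\W(Q',z'_C).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $z\geq 0$, a flow decomposes into cycles and simple paths that start at points of $Q$. Each path has at most $k$ arcs. By the triangle inequality and convexity, replacing it by a direct move multiplies its cost by at most $k^{m-1}$.

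For the second claim, $\W(Q+z'_C,Q+Q')\le\W(z'_C,Q')$ by subadditivity. So the right-hand side is at least $\W(Q+z'_C,z''_C)$. A transport from $Q+z'_C$ to $z''_C$ is a flow with net inflows $z''-z'$.
\end{proof}

\section{Algorithms for exactly fair clustering}\label{sec:fair}

We represent a solution $(C,p)$ by the probability measure $\nu=p_C$. For a set $N$ of colors let $P_N=\sum_{j\in N}P_j$, and put
\[
 \Phi_\nu(N)=\T(P_N,|P_N|\,\nu),\qquad F(\nu)=\sum_j\Phi_\nu(\{j\}).
\]
Then $F(\nu)$ is the cost of the solution, and the summary evaluates $\Phi_\nu$ on buckets. A solution is integral if and only if $gp\in\Z^k$, where $g=\gcd(n_1,\dots,n_\ell)$.

\begin{lemma}\label{lem:fairstable}
$\Phi_\nu$ is $k^{m-1}$-stable.
\end{lemma}

\begin{proof}
The first condition is subadditivity of $\T$. For the second, apply both parts of Lemma~\ref{lem:relay} with $Q=P_j$, $Q'=P_N$, $z'=|P_N|\,p$ and $z''=(n_j+|P_N|)\,p$.
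\end{proof}

This is enough to estimate the cost. To find a good $k$-means solution we have to avoid the factor $k$. The next lemma shows that relays are effective only if they have substantial mass. We can charge for that mass if we cap the average cost per point of a class.

\begin{lemma}\label{lem:cap}
Let $m=2$ and $\Lambda>0$, and put $\Psi_{\nu,\Lambda}(N)=\min\{\Phi_\nu(N),\Lambda|P_N|\}$. For $0<\gamma\le1$, this function satisfies~\eqref{eq:isolate} with
\[
 b_j=\Psi_{\nu,\Lambda}(\{j\}),\qquad a_j=\frac{b_j}{1+\gamma},\qquad y_j=\frac4\gamma\bigl(\Phi_\nu(\{j\})+\Lambda n_j\bigr).
\]
\end{lemma}

\begin{proof}
Both terms of the minimum are subadditive, which gives the upper bound. The lower bound is clear if $n_j=0$, or if the minimum for $N\cup\{j\}$ is attained by the second term. Otherwise put $t=|P_N|$, $\mu=P_j/n_j$ and $w=\W(\mu,\nu)$. The triangle inequality along the sequence
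\[
 P_j+t\mu,\qquad P_j+t\nu,\qquad P_j+P_N,\qquad (n_j+t)\nu
\]
gives
\[
 \sqrt{n_j+t}\;w\le\sqrt t\,w+\sqrt{\Phi_\nu(N)}+\sqrt{\Psi_{\nu,\Lambda}(N\cup\{j\})}.
\]
For $\bar w=\min\{w,\sqrt\Lambda\}$ we have $b_j=n_j\bar w^2$, and so
\[
 \bigl(\sqrt{n_j+t}-\sqrt t\bigr)w\ge\bigl(\sqrt{n_j+t}-\sqrt t\bigr)\bar w\ge\sqrt{b_j}-\sqrt{\Lambda t}.
\]
Hence $\sqrt{b_j}\le\sqrt{\Psi_{\nu,\Lambda}(N\cup\{j\})}+\sqrt{2(\Phi_\nu(N)+\Lambda t)}$. By~\eqref{eq:young}, $b_j\le(1+\gamma)\Psi_{\nu,\Lambda}(N\cup\{j\})+y(N)$.
\end{proof}

We also need a routine discretization (proof in Appendix~\ref{app:list}).

\begin{lemma}\label{lem:list}
For either version of exact fairness there is an explicit list $\cL$ of $(2nkd\Delta/\varepsilon)^{O(kd)}$ solutions, one of which costs at most $(1+\varepsilon)\opt$. The list depends on the stream only through $n$ and $g$. The same holds for pattern constraints, with center tuples as solutions and without the dependence on $g$.
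\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Maintain an $(\eta,\rho)$-summary with $\eta=c\varepsilon^4/k^2$ for a sufficiently small constant $c$. We will apply Lemma~\ref{lem:merge} to $O(|\cL|\log(2k)+\log n)$ functions, all determined by the input. Some $\rho=O(\eta^{-4}kd\log(2nkd\Delta/\varepsilon))$ ensures that all these applications and all coresets succeed with probability $0.9$. This is small space. The lists below are enumerated and never stored.

\emph{Finding $g$.} Let $g'$ be the greatest common divisor of the numbers of points in all buckets. Then $g\mid g'\mid n$. For a prime $\pi$ dividing $n/g$, let $\Psi(N)$ be $0$ if $\pi g$ divides $|P_N|$, and $1$ otherwise. Condition~\eqref{eq:isolate} holds with $a_j=b_j=y_j=\Psi(\{j\})$, and $Y\ge1$ by the definition of $g$. So $\est(\Psi)\ge(1-7\eta)Y>0$, which means that $\pi g\nmid g'$. Thus $g'=g$, and we know $\cL$.

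\emph{Estimating the cost.} Let $\nu^*$ minimize $F$ over $\cL$, and let $F^*=F(\nu^*)$. Lemma~\ref{lem:fairstable} and Corollary~\ref{cor:stable} give numbers $V(\nu)$ with
\[
 F(\nu)\le V(\nu)\le(1+\varepsilon)k^{m-1}F(\nu)\qquad(\nu\in\cL).
\]
We output their minimum $V^*$, which is a $(1+\varepsilon)^2k^{m-1}$-estimate. If $m=1$ or $V^*=0$, a minimizer of $V$ costs at most $(1+\varepsilon)F^*$, and we output it.

\emph{Choosing a $k$-means solution.} Let $m=2$ and $V^*>0$, so that $F^*\le V^*\le2kF^*$. The shortlist $\cL'=\{\nu\in\cL: V(\nu)\le2kV^*\}$ contains $\nu^*$. Put $\gamma=\varepsilon/10$, and let $\Lambda$ be the least number $2^i$, $i\in\Z$, with $\Lambda n\ge128kV^*/\gamma^2$. Then
\begin{equation}\label{eq:lambda}
 128kF^*/\gamma^2\le\Lambda n\le512k^2F^*/\gamma^2 .
\end{equation}
We output the $\hat\nu\in\cL'$ that minimizes $\est(\Psi_{\nu,\Lambda})$.

Although $\Lambda$ depends on the seeds, it is one of the $O(\log(2k))$ powers of two satisfying~\eqref{eq:lambda}, and we apply Lemmas~\ref{lem:merge} and~\ref{lem:cap} to all of them. Each time, $Y=O(k^2\gamma^{-3})F(\nu)$, so $7\eta Y\le\gamma F(\nu)$. With $F_\Lambda(\nu)=\sum_j\Psi_{\nu,\Lambda}(\{j\})$ this gives
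\begin{equation}\label{eq:capped}
 |\est(\Psi_{\nu,\Lambda})-F_\Lambda(\nu)|\le2\gamma F(\nu).
\end{equation}

It remains to show that the cost removed by the cap is almost constant on $\cL'$. Fix $\nu\in\cL'$ and let $D=\W(\nu,\nu^*)$. For nonempty classes put $w_j=\W(P_j/n_j,\nu)$ and $w_j^*=\W(P_j/n_j,\nu^*)$. Then $|w_j-w_j^*|\le D\le w_j+w_j^*$. The second inequality gives $nD^2\le2F(\nu)+2F^*\le8kV^*$, and hence $4D\le\gamma\sqrt\Lambda$. The first gives
\[
 \bigl|(w_j^2-\Lambda)^+-((w_j^*)^2-\Lambda)^+\bigr|\le\frac{2D}{\sqrt\Lambda}\max\{w_j,w_j^*\}^2 .
\]
Indeed, the left side vanishes unless $\max\{w_j,w_j^*\}>\sqrt\Lambda$, and it is always at most $2D\max\{w_j,w_j^*\}$. Multiplying by $n_j$ and summing yields
\[
 \bigl|(F-F_\Lambda)(\nu)-(F-F_\Lambda)(\nu^*)\bigr|\le\tfrac\gamma2\bigl(F(\nu)+F^*\bigr)\le\gamma F(\nu).
\]
Together with~\eqref{eq:capped} and the choice of $\hat\nu$, this shows $F(\hat\nu)-F^*\le5\gamma F(\hat\nu)$. So $F(\hat\nu)\le(1+\varepsilon)F^*$. Running the algorithm with $\varepsilon/3$ proves the theorem.
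\end{proof}

For the matching lower bound we use the index problem. Alice has $x\in\{0,1\}^L$, Bob has $J\in[L]$, and Bob must output $x_J$ after one message from Alice. With success probability $2/3$, this needs $\Omega(L)$ bits~\cite{KNR99}. In the reduction, Alice's bits determine which classes have relays.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We use the locations $0,\dots,k$, which can be translated into $[k+1]$. For a large constant $M$, let $G$ consist of one point at each of $1,\dots,k-1$ and $M$ points at $k$. Put $s=|G|=M+k-1$ and $\nu_0=G/s$.

For every $j$ with $x_j=1$, Alice inserts $s$ copies of $G$ in color $j$. She then sends the memory of the algorithm. Bob inserts $s$ points of color $J$ at $0$, and $M$ copies of $G$ in color $L+1$. All class sizes are multiples of $s$, so $\nu_0$ is an integral solution. Under $\nu_0$, only class $J$ has positive cost.

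Suppose $x_J=1$. Class $J$ has $s$ points at each of $0,\dots,k-1$. For $i=0,\dots,k-1$, move $s-i$ of the points originally at $i$ to $i+1$. This turns the class into $(s+1)G$, so $\opt\le ks$.

Suppose $x_J=0$. Then class $J$ is $s\delta_0$, where $\delta_0$ is the unit mass at $0$. For every solution $\nu$, the Cauchy--Schwarz and triangle inequalities give
\[
 F(\nu)\ge s\bigl(M\,\W(\nu_0,\nu)^2+\W(\delta_0,\nu)^2\bigr)\ge\frac{sM}{M+1}\W(\delta_0,\nu_0)^2\ge\frac{M^2k^2}{M+1}.
\]
The ratio of the two bounds tends to $k$ as $M$ grows. Once it exceeds $\alpha$, an $\alpha$-estimate reveals $x_J$.
\end{proof}

\section{Algorithms and lower bounds for other clustering constraints}

We now prove Theorem~\ref{thm:dichotomy}. For a modular constraint, a union of classes may be too large to have a pattern in $R$, but the congruences still make sense. Put
\[
 L_i=\{z\in\Z^k: |z|=is,\ z_1\equiv\dots\equiv z_k\equiv ia\pmod q\}.
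\]
For a set $N$ of colors with $|P_N|=is$, define $\Phi_C(N)=\min\{\T(P_N,z_C):z\in L_i,\ z\ge0\}$. For a single class this is its constrained cost. The summary evaluates $\Phi_C$ on buckets.

\begin{lemma}\label{lem:modular}
If $R$ is modular, then $\Phi_C$ is $\kappa$-stable with $\kappa=k^{m-1}(1+qk^m)^k$.
\end{lemma}

\begin{proof}
Since $L_i+L_{i'}\subseteq L_{i+i'}$, the function $\Phi_C$ is finite and subadditive. Let $j\notin N$ and $n_j=is$. Subtract an optimal vector for $N$ from one for $N\cup\{j\}$. By Lemma~\ref{lem:relay}, the result $z\in L_i$ satisfies
\[
 \flow(P_j,z)^{1/m}\le\Phi_C(N\cup\{j\})^{1/m}+\Phi_C(N)^{1/m}.
\]
We make $z$ nonnegative, staying in $L_i$, while multiplying the flow cost by at most $(1+qk^m)^k$. The first part of Lemma~\ref{lem:relay} then completes the proof.

Write $z=a_i\mathbf 1+qw$ with $w\in\Z^k$. Since $L_i$ contains a nonnegative vector, the entries of $w$ have a nonnegative sum. Suppose that $w_b=-t<0$. Among the indices $b'$ with $w_{b'}>0$, choose one that minimizes $D=\|c_b-c_{b'}\|$. We claim that
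\begin{equation}\label{eq:cut}
 \flow(P_j,z)\ge t\,(D/k)^m .
\end{equation}
Assume $D>0$, and let $B$ be the set of indices reachable from $b$ by steps between centers of length less than $D/k$. Their centers are at distance less than $D$ from $c_b$. So $w\le0$ on $B$, and $B$ has at most $k-1$ elements. The second condition of modularity gives
\[
 z(B)\le(k-1)a_i-qt\le q-1-qt\le-t .
\]
Thus at least $t$ units leave $B$, on arcs of length at least $D/k$. This proves~\eqref{eq:cut}.

Let $t'=\min\{t,w_{b'}\}$, and send $qt'$ further units from $b'$ to $b$. This raises $w_b$ and lowers $w_{b'}$ by $t'$. By~\eqref{eq:cut}, the added cost is at most $qk^m\flow(P_j,z)$. The number of zero entries of $w$ increases, so after at most $k$ such rounds we have $w\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}, part 1]
If $R$ is modular, use $\Phi_C$. If $R$ is balanced, use $\Phi_\nu$, where $\nu$ has mass $1/k$ at each $c_i$. These functions are stable by Lemmas~\ref{lem:modular} and~\ref{lem:fairstable}. Apply Corollary~\ref{cor:stable} to every $C$ in the list of Lemma~\ref{lem:list}, with $\rho=O(\eta^{-4}\log(2|\cL|))$. Output the least value $V$ and the centers that attain it, and rescale $\varepsilon$.
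\end{proof}

For the converse, we describe a class on the locations $1,\dots,h$ by its vector of counts. Call $S\subseteq\N^h$ \emph{testable} if there is a fixed finite collection of feasible classes with the following property. After adding any feasible classes on these locations, $\opt=0$ holds if and only if all the added vectors lie in $S$.

\begin{lemma}\label{lem:rectangle}
Let $S$ be testable, with all its sizes in $\Sigma$. The lower bound of Theorem~\ref{thm:dichotomy} holds unless, for all $u,u',v,v'\in\N^h$,
\begin{equation}\label{eq:rectangle}
 u+v,\ u'+v,\ u+v'\in S\ \text{ and }\ |u'+v'|\in\Sigma\quad\Longrightarrow\quad u'+v'\in S .
\end{equation}
\end{lemma}

\begin{proof}
Take a counterexample, and let Alice and Bob hold $x,y\in\{0,1\}^L$. In color $j$, Alice inserts $u'$ if $x_j=1$ and $u$ otherwise. Bob inserts $v'$ if $y_j=1$ and $v$ otherwise. He also inserts the fixed classes. The instance is feasible, and $\opt=0$ exactly if no $j$ has $x_j=y_j=1$. This is set disjointness, which needs $\Omega(L)$ bits of two-way randomized communication~\cite{KS92}.
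\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}, part 2]
Suppose that $R$ is not balanced and that~\eqref{eq:rectangle} holds for every set covered by Lemma~\ref{lem:rectangle}. We show that $R$ is modular.

Let $e_i$ be the unit vectors. Taking $u=te_i$ and $u'=te_{i'}$ in~\eqref{eq:rectangle} gives the following \emph{transfer rule}. If moving $t$ units from coordinate $i$ to coordinate $i'$ keeps some vector of $S$ inside $S$, then it does so for every vector of $S$ whose $i$-th entry is at least $t$.

\emph{Step 1: the modulus.} The set $R$ is testable. Indeed, take one fixed class for each permutation of a nonzero $r\in R$. All $k$ locations are then occupied, so cost zero requires one center at each.

Let $q$ be the least positive integer such that $v+qe_1$ and $v+qe_2$ lie in $R$ for some $v\in\N^k$. Swapping two unequal entries of a vector in $R$ is a transfer by their difference. So $q$ exists, and unequal entries always differ by at least $q$. By the transfer rule and symmetry, we can move $q$ units between any two coordinates, as long as the result is nonnegative.

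If two entries differ by more than $q$, moving $q$ units from the larger to the smaller decreases their distance. This process ends at distance $0$ or $q$. Hence all entries of $r\in R$ have the same remainder modulo $q$, which we call the \emph{residue} of $r$. Moreover, $R$ contains every vector in $\N^k$ with the same size and residue as $r$. If all residues are $0$, then $R$ is modular with $a=0$. Assume from now on that some residue is positive.

\emph{Step 2: making centers coincide.} We claim that
\[
 \bar R=\{(r_1+\dots+r_{k-1},\,r_k):r\in R\}
\]
is testable. Choose a size $\sigma$ at which a positive residue occurs, and let $b$ be the least positive residue at this size. By Step~1, $(\sigma-b,b)\in\bar R$. Use this vector as the only fixed class. In a clustering of cost zero, some cluster at location $2$ receives between $1$ and $b<q$ of its points. That number is the residue of its pattern, so it equals $b$. Then every cluster contains points of this class, and only one cluster is at location $2$. So $k-1$ centers are at location $1$ and one is at location $2$. For these centers, the classes of cost zero are exactly those in $\bar R$.

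\emph{Step 3: each size has one small residue.} Fix any $\sigma\in\Sigma$, and let $b$ now be the least residue at size $\sigma$. Among the vectors of size $\sigma$ in $\bar R$, the least first entry is $(k-1)b$. By the transfer rule, $\bar R$ permits transfers of $q$ units in both directions. Therefore $(k-1)b<q$.

Suppose that a second residue occurs at size $\sigma$. Let $b+t$ be the next smallest, so $0<t<q$. Both $(\sigma-b,b)$ and $(\sigma-b-t,b+t)$ lie in $\bar R$. If $k=2$, then $\bar R=R$, and this contradicts the minimality of $q$. Let $k\ge3$. Since $\sigma\ge k(b+t)$, the transfer rule lets us raise the first entry $(k-1)b$ to $(k-1)b+t$. But patterns of residue $b$ give first entries congruent to $(k-1)b$ modulo $q$. All other patterns of size $\sigma$ give first entries of at least $(k-1)(b+t)>(k-1)b+t$. This is a contradiction.

\emph{Step 4: residues add.} Let $a$ be the residue at size $s$. Since $0\in R$, we can take $u=v=0$ in~\eqref{eq:rectangle}. Thus the sum of two vectors of $R$ lies in $R$ whenever its size is in $\Sigma$. By induction, the residue at size $is\in\Sigma$ is $ia\bmod q$. So $R$ is modular.
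\end{proof}

\appendix

\section{Finitely many solutions suffice}\label{app:list}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Let $M$ be a multiple of $n$. The list contains all solutions whose centers lie in $[1,\Delta]^d\cap\frac1M\Z^d$ and whose proportions are multiples of $1/M$ (fractional version) or of $1/g$ (integral version).

If all normalized nonempty classes $P_j/n_j$ are equal and have at most $k$ atoms, then $P/n$ is in the list and costs zero. Otherwise we claim that $\opt\ge1/(8n^2)$. Take any solution and move every center to a nearest integer point. This multiplies the cost by at most $4$. If some class has more than $k$ locations, the new cost is at least $1$. If not, two normalized classes differ, and they do so by at least $1/n^2$ at some location. One of them differs there from the new solution by at least $1/(2n^2)$, and this mass must move a distance of at least $1$. The claim follows.

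Now take an optimal $\nu$. Projecting its centers onto $[1,\Delta]^d$ does not increase the cost. Round the centers and, in the fractional version, the proportions. This gives $\nu'\in\cL$ with
\[
 \W(\nu,\nu')\le\sqrt d/M+\sqrt d\,\Delta\,(k/M)^{1/m}.
\]
By Minkowski's inequality, $F(\nu')^{1/m}\le F(\nu)^{1/m}+n^{1/m}\W(\nu,\nu')$. So $M=\poly(n,k,d,\Delta,1/\varepsilon)$ suffices.

For a pattern constraint, fix an optimal clustering. If no cluster contains two distinct locations, integer centers give cost zero. Otherwise $\opt\ge1/2$, and we round the centers as above while keeping the clustering.
\end{proof}

\section{Relaxed fairness and diversity need linear space}\label{app:slack}

\begin{proof}[Proof of Proposition~\ref{prop:slack}]
We reduce from the index problem, using two locations. Under either constraint, a union of allowed clusters is allowed. So $\opt=0$ if and only if the points at each location form an allowed cluster.

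For relaxed fairness, let $M=\lceil1/\delta\rceil$, and let $t$ be the largest integer with $t\le\delta(2M+t)$. For every $j$, Alice inserts one class with counts $(M+x_j,M-x_j)$ and a mirror class with counts $(M-x_j,M+x_j)$. Bob adds $(t,0)$ to class $J$ and $(0,t)$ to its mirror. Each location holds $n/2$ points, so a class with counts $(v_1,v_2)$ meets the constraint at both locations exactly if $|v_1-v_2|\le\delta(v_1+v_2)$. All classes that Bob did not touch meet it. For the other two, the condition reads $t+2x_J\le\delta(2M+t)$. By the choice of $t$, this holds if and only if $x_J=0$. The instance is feasible in both cases, since a single cluster is allowed.

For $l$-diversity, let $L=(l-1)t$. For every $j\in[L]$, Alice inserts one point of color $(j,x_j)$ at the first location. Bob adds $t$ points of color $(J,1)$ there, and $l$ points of distinct new colors at the second location. There are $l(t+1)$ points in total and at most $t+1$ of each color, so a single cluster is allowed. The first location holds $lt$ points. Of these, $t+x_J$ have color $(J,1)$, and every other color occurs at most once. Hence $\opt=0$ if and only if $x_J=0$.
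\end{proof}

\end{document}
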